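\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\Rz}{\mathbb{R}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\cB}{\overline{B}}

\begin{document}

\title[Weak tangents and Lipschitz regularity]{On weak tangents and Lipschitz regularity of definable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Tame geometry, Lipschitz manifolds, Kuratowski convergence, tangent cones, \L ojasiewicz inequality}
\subjclass{32B20, 14P10, 03C64, 30L10}

\begin{abstract}
We characterize the points at which a closed set, subanalytic or definable in a polynomially bounded o-minimal structure, is a Lipschitz manifold for the Euclidean distance. The criterion involves only the topology of the Kuratowski limits of the dilatations of the set and of their quotients by spaces of translations. In dimension at most four it says that the set is a linearly locally contractible topological manifold. In higher dimensions one condition on fundamental groups has to be added. A similar criterion describes the germs that are bi-Lipschitz equivalent to cones over compact Lipschitz manifolds. The homeomorphisms we construct are not claimed to be definable.
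\end{abstract}

\maketitle

\section{Introduction}

We fix a \textit{polynomially bounded} o-minimal structure on the real field, and the word \textit{definable} always refers to it (see \cite{vdDM}). The two main theorems are local, so they cover all closed subanalytic sets. Subsets of $\Rz^n$ carry the Euclidean distance, manifolds have no boundary, cones have their vertex at the origin, and maps are not required to be definable.

\begin{dfn}
A set $E\subset\Rz^n$ is \textit{Lipschitz regular of dimension $d$} at $a\in E$, if some open neighbourhood of $a$ in $E$ is bi-Lipschitz homeomorphic to an open subset of $\Rz^d$. If this holds at every point, $E$ is a \textit{Lipschitz $d$-manifold}.
\end{dfn}

\begin{dfn}
A \textit{weak tangent} of a closed set $E$ at $a\in E$ is any Kuratowski limit
$$
Z=\lim_{\nu\to\infty}(E-x_\nu)/t_\nu,\qquad E\ni x_\nu\to a,\quad t_\nu\to0^+.
$$
A \textit{period space} of $Z$ is a linear subspace $V$, possibly $\{0\}$, such that $Z+V=Z$. We then put $Z/V:=Z\cap V^\perp$, so that $Z=V\oplus(Z/V)$.
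\end{dfn}

For $x_\nu=a$ and $E$ definable we get the tangent cone $C_a(E)$. Moving centres detect more.

\begin{ex}
Let $E\subset\Rz^3$ be the graph of the function equal to $x^2\max\{0,1-y^2/x^6\}^2$ for $x>0$ and to zero for $x\leq0$. It is a semi-algebraic topological surface and all its tangent cones are planes. But the centres $(t,t^3,0)$ and the scales $t^2$ give a weak tangent consisting of a plane with a strip attached along a line. Hence $E$ is not Lipschitz regular at the origin.
\end{ex}

Denkowski and Pe\l szy\'nska \cite{DP} studied \L ojasiewicz inequalities and Kuratowski convergence for definable multifunctions. Two of their examples are the tangent cones, seen as limits of dilatations, and the multifunction $m(x)$ of the points of $E$ nearest to $x$. They suggested that an inequality for $m$ should reveal something about the singularities of $E$. We take up the first metric question one can ask about a singular point, namely whether it remains singular up to bi-Lipschitz homeomorphism. We show that the multifunction $(x,t)\mapsto(E-x)/t$ decides it. For topological manifolds of dimension at most four it is also decided by a \L ojasiewicz inequality for a continuous substitute of $m$.

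A complex analytic set is Lipschitz regular only where it is smooth \cite{BFLS}, \cite{Sa} (see also \cite{FS}). Real sets have many more Lipschitz regular points. These were determined for polyhedra by Siebenmann and Sullivan \cite{SS}, which is the closest earlier work, and for orbifolds by Lange \cite{La}. In both cases the space is locally bi-Lipschitz equivalent to a cone, which a definable set need not be. For semi-algebraic surfaces one has Birbrair's classification \cite{B}, and criteria for $\mathscr{C}^1$ regularity through tangent cones are given in \cite{KLN}, \cite{RS}. For general metric spaces there are sufficient conditions of an analytic nature \cite{To}, \cite{HK}, and the following necessary one.

\begin{dfn}
A closed set $E$ is \textit{linearly locally contractible} (LLC) at $a$, if there is $C$ such that $E\cap B(x,r)$ contracts to a point in $E\cap B(x,Cr)$ for all $x\in E\cap B(a,1/C)$ and $0<r<1/C$. If this holds for all $x\in E$ and $r>0$, then $E$ is \textit{linearly contractible}.
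\end{dfn}

Without tameness this is far from sufficient, even for Ahlfors regular manifolds of dimension two or three \cite{Laa}, \cite{Se}. For definable sets the only other obstruction is the one found in \cite{SS}, provided that we look for it in all weak tangents:
\begin{itemize}
\item[(S)] \textit{if a weak tangent $Z$ of $E$ at $a$ is a cone and $V$ is a period space of $Z$ with $1\leq\dim V\leq d-4$, then $Z\setminus V$ is simply connected.}
\end{itemize}
The central result of the paper is the following.

\begin{thm}\label{A}
For a closed definable set $E\subset\Rz^n$, a point $a\in E$ and an integer $d\geq0$, the following are equivalent:
\begin{enumerate}
\item $E$ is Lipschitz regular of dimension $d$ at $a$;
\item every weak tangent of $E$ at $a$ is bi-Lipschitz homeomorphic to $\Rz^d$;
\item $Z/V$ is homeomorphic to $\Rz^{d-\dim V}$ for every weak tangent $Z$ of $E$ at $a$ and every period space $V$ of $Z$;
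\item $E$ is a topological $d$-manifold near $a$, it is LLC at $a$, and {\rm(S)} holds.
\end{enumerate}
\end{thm}

Leaving out $V=\{0\}$ we obtain a criterion for metric conicality. For normal complex surfaces with their inner metric such a criterion was given in \cite{BNP}.

\begin{thm}\label{B}
For a closed definable set $E\subset\Rz^n$, a non-isolated point $a\in E$ and an integer $d\geq1$, the following are equivalent:
\begin{enumerate}
\item the germ $(E,a)$ is bi-Lipschitz equivalent to the germ at the vertex of a cone whose link is a compact Lipschitz $(d-1)$-manifold;
\item the same holds with the cone $C_a(E)$;
\item $Z/V$ is homeomorphic to $\Rz^{d-\dim V}$ for every weak tangent $Z$ of $E$ at $a$ and every period space $V\neq\{0\}$ of $Z$;
\item $E\setminus\{a\}$ is a topological $d$-manifold near $a$, $E$ is LLC at $a$, and {\rm(S)} holds.
\end{enumerate}
\end{thm}

Condition (S) is void for $d\leq4$. Thus \textit{a closed definable set of dimension at most four is a Lipschitz manifold iff it is an LLC topological manifold.} The bound four is sharp.

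\begin{ex}[\cite{SS}]
Let $C$ be a polyhedral cone over the Poincar\'e homology $3$-sphere and let $d\geq5$. Then $\Rz^{d-4}\times C$ is LLC, and it is a topological manifold by the double suspension theorem \cite{Ca}. It is its own tangent cone and violates (S).
\end{ex}

The substance of both theorems is that the topological condition (3) produces bi-Lipschitz maps. A Lipschitz stratification reduces the problem to normal slices. These degenerate, so we need bounds that are uniform along sequences of slices. By induction, a slice has uniform charts away from a small cluster of points. At each scale we find a bi-Lipschitz spherical shell around the cluster, and then we fill the gaps between consecutive shells. The shells are chosen independently of each other, so the distortion does not accumulate.

The main tool is Sullivan's theory \cite{Su} in the quantitative form due to Tukia and V\"ais\"al\"a \cite{TV}, who also used it scale by scale. The gluing of charts along a convergent sequence follows the proof of Perelman's stability theorem (see \cite{Ka}, and \cite{Al} for a Lipschitz gluing theorem). Multiplying by a circle in order to leave dimension four, and unwrapping it afterwards, is a classical device.

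We end the introduction with a standard observation which links the LLC property to the question raised in \cite[Example 1.3]{DP}.

\begin{prop}\label{retr}
A closed set $E$ is LLC at $a\in E$ iff there are a constant $C$ and a continuous map $\rho$ from a neighbourhood of $a$ in $\Rz^n$ to $E$ such that
\begin{equation}\label{L}
\|\rho(x)-x\|\leq C\,d(x,E).
\end{equation}
It is linearly contractible iff such a map exists on the whole of $\Rz^n$.
\end{prop}
\begin{proof}
If $\rho$ exists, apply it to the straight-line contraction of a ball. Conversely, triangulate $\Rz^n\setminus E$ so that $\operatorname{diam}\sigma\leq d(\sigma,E)$ for every simplex $\sigma$, and send each vertex $v$ to a point of $m(v)$. Suppose that $\rho$ is defined on the $i$-skeleton and satisfies \eqref{L} there. The image of the boundary of an $(i+1)$-simplex $\sigma$ has diameter $O(d(\sigma,E))$. Hence $\rho$ extends to a map $\sigma\to E$ whose image has diameter $O(d(\sigma,E))$; in the local case we use only simplices close to $a$. After $n$ steps put $\rho=\id$ on $E$. Continuity at the points of $E$ follows from \eqref{L}.
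\end{proof}

\begin{rem}
A definable retraction onto $E$ always satisfies, locally, a \L ojasiewicz inequality $d(x,E)\geq c\|\rho(x)-x\|^\ell$. Therefore a closed definable topological manifold of dimension at most four is a Lipschitz manifold precisely when, near each of its points, some continuous retraction achieves the exponent $\ell=1$.
\end{rem}

\section{Preliminaries}

We write $Y_\nu\to Z$ for the Kuratowski convergence of closed sets. It is the Hausdorff convergence in the one-point compactification of $\Rz^n$ (see the proof of \cite[Theorem 6.3]{DP}). Hence every sequence has a convergent subsequence, and limits of members of a definable family are definable \cite{LS}. In particular, weak tangents of definable sets are definable. A diagonal argument shows that if $Z$ is a weak tangent of $E$ at $a$, then so is any limit of sets $(Z-z_\nu)/s_\nu$ with $z_\nu\in Z$, $s_\nu>0$.

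Let $Y$ be closed and definable. It is triangulable, hence a neighbourhood retract of $\Rz^n$. Its tangent cones $\lim_{s\to0^+}(Y-y)/s$ at $y\in Y$ and $\lim_{s\to\infty}Y/s$ at infinity exist. The \textit{link} of $Y$ at $y$ (at infinity) is its intersection with a small (large) sphere. By Hardt's theorem, the intersection of $Y$ with a small (large) spherical shell is the product of the link with the interval of radii.

A sequence of maps is \textit{uniformly} bi-Lipschitz if one constant serves for all of them. We shall use two results of Lipschitz topology.

\begin{thm}[\cite{Su}; \cite{TV}, Sections 3 and 4]\label{Sul}\
\begin{enumerate}
\item Let $K\subset U\subset\Rz^k$ with $K$ compact, $U$ open and $k$ arbitrary. Let $h_\nu\colon U\to\Rz^k$ be uniformly bi-Lipschitz embeddings converging uniformly to the inclusion. Then for large $\nu$ there are uniformly bi-Lipschitz homeomorphisms of $\Rz^k$, converging uniformly to the identity, equal to $h_\nu$ on $K$ and to the identity outside $U$.
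\item Let $h\colon M\to M'$ be a homeomorphism of Lipschitz $k$-manifolds, $k\neq4$, which is locally bi-Lipschitz near a closed set $A\subset M$. For any continuous $\eta\colon M\to(0,\infty)$ there is a locally bi-Lipschitz homeomorphism $h^*\colon M\to M'$ with $h^*=h$ on $A$ and $\|h^*-h\|<\eta$.
\end{enumerate}
\end{thm}

We also need some classical facts, valid in all dimensions thanks to \cite{Fr}, \cite{Q} and Perelman's theorem \cite{MT}. A \textit{homology $k$-manifold} is here a locally compact polyhedron having at each point the integral local homology of $\Rz^k$.

\begin{thm}\label{Top}\
\begin{enumerate}
\item {\rm(\cite{Br})} A bicollared $(k-1)$-sphere in $\Rz^k$ bounds a topological closed ball.
\item {\rm(Stable homeomorphism theorem, \cite{BG}, \cite{Ki}, \cite{Q})} If $r<R<R'$ and $g\colon B(0,R)\to B(0,R')$ is an orientation preserving embedding of balls of $\Rz^k$, then some homeomorphism of $\Rz^k$ equals $g$ on $\cB(0,r)$ and the identity outside $B(0,R')$.
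\item {\rm(\cite{Ca}, \cite{Ed})} A homology $k$-manifold is a topological manifold if $k\leq3$, or if the links of its points are simply connected.
\item {\rm(see \cite{Gu})} A contractible $k$-manifold is homeomorphic to $\Rz^k$ if $k\leq2$, or if it is simply connected at infinity.
\end{enumerate}
\end{thm}

\section{Lipschitz stratifications and slices}

Cutting $E$ with a closed ball centred at $a$ does not affect our theorems. So in this section $E$ is compact and definable, $a\in E$ and $d=\dim E$. We put $d(p,\varnothing)=+\infty$.

Lipschitz stratifications were introduced by Mostowski \cite{Mo}. They exist for subanalytic sets \cite{P2} and in polynomially bounded structures \cite{NV}, \cite{HY}. We need only the following consequence.

\begin{thm}\label{strat}
There are a constant $C$ and closed definable sets $\varnothing=X^{-1}\subset X^0\subset\dots\subset X^d=E$, each stratum $X^j\setminus X^{j-1}$ being empty or a $j$-dimensional $\mathscr{C}^1$ submanifold, with the following property. Every unit vector tangent to $X^j\setminus X^{j-1}$ at a point $p$ is the value at $p$ of a vector field on $\Rz^n$ which is tangent to all the strata and has Lipschitz constant at most $C(1+1/d(p,X^{j-1}))$.
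\end{thm}

Indeed, one puts the field equal to zero on $X^{j-1}$, extends it to $E$ by \cite[Proposition 1.5]{P1}, and then to $\Rz^n$ by Kirszbraun's theorem. The flow of such a field preserves each $X^i$: by tangency and uniqueness of solutions, the set of times that a trajectory spends in $X^i$ is open, and it is also closed.

\begin{dfn}
A sequence $(p_\nu,t_\nu)$ is \textit{admissible with direction} $V$, where $\dim V=j$, if $X^j\setminus X^{j-1}\ni p_\nu\to a$, $0<t_\nu\leq1$, the ratios $t_\nu/d(p_\nu,X^{j-1})$ are bounded, and $T_{p_\nu}X^j\to V$. We then write
$$
X^i_\nu=(X^i-p_\nu)/t_\nu,\qquad E_\nu=X^d_\nu.
$$
\end{dfn}

\begin{lem}\label{prod}
Let $(p_\nu,t_\nu)$ be admissible with direction $V$, $\dim V=j$, and let $N$ be a linear complement of $V$.
\begin{enumerate}
\item If $s_\nu\to0^+$ and $(X^i_\nu\cap N)/s_\nu\to Z^i$, then $X^i_\nu/s_\nu\to V\oplus Z^i$.
\item Let $M\supset N$ be a linear subspace. For large $\nu$ there are uniformly bi-Lipschitz homeomorphisms between open subsets of $M$ containing a fixed ball about $0$, which fix $0$ and carry $E_\nu\cap M$ to $(V\cap M)\oplus(E_\nu\cap N)$.
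\item For some $r>0$ and large $\nu$ the sets $X^j_\nu\cap N\cap B(0,r)$ are finite, of bounded cardinality.
\item If $E_\nu\ni q_\nu\to0$ and the tangent spaces at $q_\nu$ to the strata of $E_\nu$ converge to $V'$, then $V\subset V'$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $w_1,\dots,w_j$ be an orthonormal basis of $V$. Theorem \ref{strat}, read in the rescaled coordinates, gives fields $v_{\nu,l}$ tangent to the strata of $E_\nu$, with a common Lipschitz constant and with $v_{\nu,l}(0)\to w_l$. This implies (4). Let $\phi^{\nu,l}_\tau$ be their flows and put
$$
\Phi_\nu\Big(\sum\tau_lw_l+y\Big)=\phi^{\nu,1}_{\tau_1}\circ\dots\circ\phi^{\nu,j}_{\tau_j}(y),\qquad y\in N.
$$
Then $\Phi_\nu(0)=0$ and $\Phi_\nu^{-1}(X^i_\nu)=V\oplus(X^i_\nu\cap N)$ for all $i$. By Gronwall's inequality the map
$$
(\tau,x)\mapsto\phi^{\nu,l}_\tau(x)-x-\tau w_l=\int_0^\tau\big(v_{\nu,l}(\phi^{\nu,l}_\sigma(x))-w_l\big)\,d\sigma
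$$
has Lipschitz constant $O(r+\|v_{\nu,l}(0)-w_l\|)$ for $|\tau|,\|x\|\leq r$, with $r$ bounded. Hence for each $\eta\in(0,1/2)$ there is $r>0$ such that $\Phi_\nu-\id$ is $\eta$-Lipschitz on $B(0,2r)$ for large $\nu$. By the contraction principle, $\Phi_\nu$ has a local inverse $\Psi_\nu$ on $B(0,r)$, and $\Psi_\nu-\id$ is $2\eta$-Lipschitz. As $\eta$ is arbitrary, we get (1).

For (2), let $P$ be a linear projection onto $M$ with kernel contained in $V$. For small $\eta$ the map $P\circ\Psi_\nu|_M$ differs from the identity by a $1/2$-Lipschitz map. It sends $x$ into $V\oplus(E_\nu\cap N)$ iff $x\in E_\nu$, so it is the required homeomorphism.

If the definable set in (3) were infinite, it would contain an arc, and $\Phi_\nu$ would embed a $(j+1)$-cell in $X^j_\nu$. So it is finite, and the bound comes from uniform finiteness in definable families.
\end{proof}

\begin{lem}\label{dich}
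A weak tangent $Z$ of $E$ at $a$ has a nonzero period space iff it can be written as $\lim(E-x_\nu)/t_\nu$ with $E\ni x_\nu\to a$ and $\|x_\nu-a\|/t_\nu\to\infty$. Any other weak tangent is a translate of $C_a(E)$.
\end{lem}
\begin{proof}
Suppose that $\|x_\nu-a\|/t_\nu\to\infty$. Since $X^0$ is finite, $d(x_\nu,X^0)/t_\nu\to\infty$. Along a subsequence there is $j\geq1$ such that $d(x_\nu,X^j)/t_\nu$ is bounded while $d(x_\nu,X^{j-1})/t_\nu\to\infty$. Let $p_\nu\in X^j$ be nearest to $x_\nu$ and $t'_\nu=\min\{1,d(p_\nu,X^{j-1})\}$. A subsequence of $(p_\nu,t'_\nu)$ is admissible. By Lemma \ref{prod}(1) with $s_\nu=t_\nu/t'_\nu$, its direction is a period space of $Z$.

If $\|x_\nu-a\|/t_\nu$ is bounded, then $Z$ is a translate of $C_a(E)$. Suppose moreover that $v\neq0$ lies in a period space. For each $l\in\mathbb{N}$ choose $x^l_\nu\in E$ with $(x^l_\nu-x_\nu)/t_\nu\to lv$. Then $(E-x^l_\nu)/t_\nu\to Z-lv=Z$, and a diagonal sequence has the required form.
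\end{proof}

\section{The topology of weak tangents}

Here we prove the easier implications. Suppose that $Y_\nu\to Z$ with $Z$ nonempty and definable, and that
\begin{equation}\label{R}
\rho_\nu\colon B(0,R_\nu)\to Y_\nu,\qquad\|\rho_\nu(x)-x\|\leq C\,d(x,Y_\nu),\qquad R_\nu\to\infty,
\end{equation}
are continuous maps. Let $\sigma$ be a neighbourhood retraction onto $Z$. On any bounded set:
\begin{itemize}
\item[$(*)$] the maps $\rho_\nu|_Z$ and $\sigma|_{Y_\nu}$ move points by $o(1)$, and their two compositions are homotopic to the inclusions, in $Z$ and in $Y_\nu$ respectively, through maps that move points by $o(1)$.
\end{itemize}
The homotopies are obtained by applying $\sigma$ or $\rho_\nu$ to straight segments. The next lemma is of a well-known kind (cf. \cite[Section 2]{Da}).

\begin{lem}\label{hom}
In this situation $Z$ is linearly contractible. If the sets $Y_\nu\cap B(0,R_\nu)$ are $d$-manifolds, then $Z$ is a homology $d$-manifold.
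\end{lem}
\begin{proof}
Let $z\in Z$ and $r>0$. For large $\nu$ both $\rho_\nu$ and $\sigma\circ\rho_\nu$ send the convex set $\cB(z,r)$ into $B(z,(C+2)r)$. Thus $Y_\nu\cap\cB(z,r)$ contracts in $Y_\nu\cap B(z,(C+2)r)$ and, by $(*)$, the same is true for $Z$.

Write $H(X,r)=H_*(X,X\setminus\cB(z,r))$; by excision it can be computed in any larger ball. Take $r_1$ such that $H(Z,r)\to H_*(Z,Z\setminus\{z\})$ is an isomorphism for $r\leq r_1$, and put $r_{l+1}=r_l/(C+2)$. For large $\nu$ we have
$$
H(Z,r_1)\xrightarrow{\rho_\nu}H(Y_\nu,r_2)\to H(Y_\nu,r_3)\xrightarrow{\sigma}H(Z,r_4)\xrightarrow{\rho_\nu}H(Y_\nu,r_5).
$$
The second arrow is induced by inclusion. By $(*)$, so are the composition of the first three arrows and that of the last two.

The manifold $Y_\nu\cap B(z,r_1)$ contracts in a larger one, so it is orientable. Duality identifies $H(Y_\nu,r_l)$, $l\geq2$, with the \v{C}ech cohomology $\check H^{d-*}(Y_\nu\cap\cB(z,r_l))$. Each of these compact sets is nonempty and contracts in the preceding one. Hence the image $I$ of the second arrow is the group of constants $\mathbb{Z}\subset\check H^0$, and it injects into $H(Y_\nu,r_5)$. So $I\to H(Z,r_4)$ is injective. It is onto, since the first three arrows compose to an isomorphism.
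\end{proof}

\begin{lem}\label{link}
If a closed definable set $Y$ is LLC at $y$, then its link at $y$ is homotopy equivalent to the link of $C_y(Y)$. If $Y$ is linearly contractible, the same holds at infinity.
\end{lem}
\begin{proof}
Let $Y_\nu$ be dilatations of $Y$ converging to the tangent cone $Z$ in question. They satisfy \eqref{R} by Proposition \ref{retr}. Put $A_l=\{2^{-l}<\|x\|<2^l\}$. For large $\nu$, $(*)$ gives maps
$$
Y_\nu\cap A_1\to Z\cap A_2\to Y_\nu\cap A_3\to Z\cap A_4.
$$
The composition of two consecutive arrows is homotopic to an inclusion, which is a homotopy equivalence. Hence each arrow is a homotopy equivalence.
\end{proof}

\begin{lem}\label{eucl}
Let $Z$ be a closed, definable, linearly contractible homology $d$-manifold with a period space $V$, and let $k=d-\dim V$. If $k\geq3$, assume that $C\setminus V$ is simply connected for every tangent cone $C$ of $Z$, at a point or at infinity. Then $Z/V$ is homeomorphic to $\Rz^k$.
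\end{lem}
\begin{proof}
The set $Y=Z/V$ is a homology $k$-manifold by the K\"unneth formula. It is linearly contractible, hence a retract of $\Rz^n$, hence contractible. The tangent cones of $Z$ are the sets $V\oplus C'$ with $C'$ a tangent cone of $Y$, and $(V\oplus C')\setminus V$ has the homotopy type of the link of $C'$. So for $k\geq3$ Lemma \ref{link} shows that all the links of $Y$, including the one at infinity, are simply connected. Apply Theorem \ref{Top}(3) and (4).
\end{proof}

\begin{cor}\label{bilip}
Let $Z\ni0$ be closed, definable and bi-Lipschitz homeomorphic to $\Rz^d$, and let $V$ be a period space of $Z$. Then $Z/V$ is homeomorphic to $\Rz^{d-\dim V}$. If $\dim V\leq d-3$, then $Z\setminus V$ is simply connected.
\end{cor}
\begin{proof}
The last assertion is the general position argument of \cite{SS}. Let $\psi\colon Z\to\Rz^d$ be bi-Lipschitz. For a Lipschitz arc or $2$-disc $\Delta\subset\Rz^d$ the set of differences $\psi(V)-\Delta$ has measure zero, so arbitrarily small translates of $\Delta$ miss the closed set $\psi(V)$. By the Arzel\`a--Ascoli theorem the tangent cones of $Z$ are again bi-Lipschitz homeomorphic to $\Rz^d$. Thus Lemma \ref{eucl} applies.
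\end{proof}

\begin{prop}\label{easy}
In Theorem \ref{A} we have $(1)\Rightarrow(2)\Rightarrow(3)$ and $(1)\Rightarrow(4)\Rightarrow(3)$. In Theorem \ref{B} we have $(4)\Rightarrow(3)$.
\end{prop}
\begin{proof}
If $\varphi$ is a bi-Lipschitz parametrization of $E$ near $a$ and $x_\nu=\varphi(u_\nu)$, then a subsequence of the maps $u\mapsto(\varphi(u_\nu+t_\nu u)-x_\nu)/t_\nu$ converges to a bi-Lipschitz map of $\Rz^d$ onto $\lim(E-x_\nu)/t_\nu$. Together with Corollary \ref{bilip} this gives $(1)\Rightarrow(2)\Rightarrow(3)$ and $(1)\Rightarrow(4)$.

Assume (4). We consider all weak tangents in the case of Theorem \ref{A}, and those with a nonzero period space in the case of Theorem \ref{B}. By Proposition \ref{retr} and Lemmata \ref{dich} and \ref{hom} they are linearly contractible homology $d$-manifolds. Their tangent cones belong to the same class. In view of Lemma \ref{eucl}, it suffices to show that $C\setminus V$ is simply connected when $C$ is a cone in this class and $V$ is a period space with $k=d-\dim V\geq3$.

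The set $C\setminus V$ is homotopy equivalent to the link $\Sigma$ of $C/V$, which is a homology $(k-1)$-manifold with the homology of a sphere. If $k=3$, then $\Sigma$ is a $2$-sphere. If $k\geq4$ and $V\neq\{0\}$, we use (S).

There remains the case $V=\{0\}$, $d\geq4$ of Theorem \ref{A}. If a line $W$ is a period space of $C$, then $\Sigma$ is the suspension of the connected link of $C/W$, so it is simply connected. Otherwise $C$ is a translate of $C_a(E)$ by Lemma \ref{dich}. In fact $C=C_a(E)$, because a set that is conical about two distinct points is invariant along the line joining them. By Lemma \ref{link}, $\Sigma$ has the homotopy type of the link of $E$ at $a$. This link is simply connected, as $E$ is a manifold of dimension at least three near $a$.
\end{proof}

\section{Regular sequences}

\begin{dfn}
An \textit{$L$-chart} of dimension $k$ of a closed set $Y$ at $y\in Y$ is an $L$-bi-Lipschitz embedding $\varphi$ of the open unit ball of $\Rz^k$ into $Y$, with $\varphi(0)=y$, whose image contains $Y\cap B(y,1/L)$. A sequence $(Y_\nu)$ is \textit{$k$-regular at} $z$, if there are $L$ and points $y_\nu\to z$ such that $Y_\nu$ has such a chart at $y_\nu$ for all large $\nu$.

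A point $y\in Y\setminus\{0\}$ is \textit{$L$-good} (in dimension $k$), if $Y/\|y\|$ has an $L$-chart at $y/\|y\|$. We say that $Y$ is \textit{$k$-regular around the origin}, if for some $L$ all its nonzero points close to $0$ are $L$-good.
\end{dfn}

Suppose that an $L$-bi-Lipschitz map $\varphi$ into $Y$ is defined on a subset of $\Rz^k$ containing $B(u,1/L)$ and that its image contains $Y\cap B(\varphi(u),1/L)$. Then $w\mapsto\varphi(u+w/L)$ is an $L^2$-chart. It follows that regularity does not depend on the choice of $y_\nu\to z$, and that it is preserved by homeomorphisms as in Lemma \ref{prod}(2). It is also preserved by constant dilatations and by products with $\Rz$. Being a boundedness condition, it holds as soon as every subsequence has a regular subsequence.

If $Y_\nu\to Z$ and $y_\nu\to z$, then any $L$-charts $\varphi_\nu$ at $y_\nu$ have a subsequence converging uniformly to an $L$-chart of $Z$ at $z$. Indeed, a point of $Z\cap B(z,1/L)$ is a limit of points $\varphi_\nu(u_\nu)$ with $\limsup\|u_\nu\|<1$.

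\begin{dfn}
Let $Y_\nu\to Z$ and let $U\subset Z$ be bounded and relatively open. A \textit{marking on} $U$ is a sequence of uniformly bi-Lipschitz embeddings $f_\nu\colon U\to Y_\nu$, defined for large $\nu$ and converging uniformly to the inclusion, which has the following \textit{covering property}: each compact $K\subset U$ has a neighbourhood $O$ in the ambient space such that $Y_\nu\cap O\subset f_\nu(U)$ for large $\nu$.
\end{dfn}

A marking restricts to a marking on any open subset. Two markings on $U$ and $U'$ that agree on $U\cap U'$ define a marking on each relatively compact open subset of $U\cup U'$. Indeed, two points closer than a Lebesgue number lie both in $U$ or both in $U'$, and for the other pairs the bi-Lipschitz estimate follows from $f_\nu\to\id$.

\begin{lem}\label{glue}
Let $Y_\nu\to Z$, let $A,A'\subset Z$ be compact, and suppose that $(Y_\nu)$ is $k$-regular at each point of $A'$. Then every marking on a neighbourhood of $A$ agrees near $A$ with a marking on a neighbourhood of $A\cup A'$. The case $A=\varnothing$ is allowed.
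\end{lem}
\begin{proof}
Let $z\in A'$ and let $\varphi_\nu$ be $L$-charts at points $y_\nu\to z$. By the compactness just noted, there are $L$-charts $\psi_\nu$ of $Z$ at $z$ with $\sup\|\varphi_\nu-\psi_\nu\|\to0$. Then $g_\nu=\varphi_\nu\circ\psi_\nu^{-1}$ is a marking on $U'=Z\cap B(z,1/L)$. To check the covering property, note that for $r<1/L$ and large $\nu$ each point of $Y_\nu\cap B(z,r)$ is some $\varphi_\nu(u)$, and then $\psi_\nu(u)\in U'$. Splitting $A'$ into finitely many compact pieces and adding them one at a time, we may assume that $A'\subset U'$.

Let $f_\nu$ be the given marking on $U\supset A$. Choose open sets $U_1$, $U_1'$, $U''$ of $Z$ with
$$
A\subset U_1\Subset U,\qquad A'\subset U_1'\Subset U',\qquad K:=\overline{U_1}\cap\overline{U_1'}\subset U''\Subset U\cap U'.
$$
By the covering property $h_\nu=g_\nu^{-1}\circ f_\nu\colon U''\to U'$ is defined for large $\nu$. These maps are uniformly bi-Lipschitz and tend to the inclusion. The set $U'$ is bi-Lipschitz homeomorphic to an open subset of $\Rz^k$. So Theorem \ref{Sul}(1) gives uniformly bi-Lipschitz homeomorphisms $h'_\nu\to\id$ of $U'$, equal to $h_\nu$ on $K$. Now $g_\nu\circ h'_\nu$ is a marking that agrees with $f_\nu$ on $U_1\cap U_1'$. We use $f_\nu$ on $U_1$ and $g_\nu\circ h'_\nu$ on $U_1'$.
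\end{proof}

\begin{prop}\label{cone}
If a closed definable set $Y\ni0$ is $k$-regular around the origin, then the germ $(Y,0)$ is bi-Lipschitz equivalent to $(C,0)$, where $C=C_0(Y)$, and $C\setminus\{0\}$ is a Lipschitz $k$-manifold.
\end{prop}
\begin{proof}
The sequence $4^iY\to C$ is $k$-regular at each point of $C\setminus\{0\}$, which gives the last assertion. By Lemma \ref{glue} it has a marking $f_i$ near $K=C\cap\{1\leq\|z\|\leq2\}$. The maps $z\mapsto4f_{i-1}(z/4)$ form a marking near $4K$. By the same lemma there is a marking $g_i$ near $C\cap\{1\leq\|z\|\leq8\}$ which agrees with these two on $K$ and $4K$. Hence the formul\ae
$$
G(0)=0,\qquad G(z)=4^{-i}g_i(4^iz)\quad\textrm{for}\ 1\leq4^i\|z\|\leq8
$$
define a germ $G\colon(C,0)\to(Y,0)$, and $G(z)=z+o(\|z\|)$.

Two points with $0<\|z\|\leq\|z'\|\leq2\|z\|$ are covered by one formula. If $\|z'\|>2\|z\|$, then $G(z)-G(z')=z-z'+o(\|z-z'\|)$. So $G$ is bi-Lipschitz near $0$. By the covering property, its image contains all $y\in Y$ with $3/2\leq4^i\|y\|\leq6$ and $i$ large, hence a neighbourhood of $0$ in $Y$.
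\end{proof}

The next corollary replaces Theorem \ref{Sul}(2) in dimension four. It relies on the case $d=3$ of Theorem \ref{A} and is not used in the proof of that case.

\begin{cor}\label{four}
Assume Theorem \ref{A} for $d=3$. If a closed definable set $Y\ni0$ is $4$-regular around the origin and $C_0(Y)$ is homeomorphic to $\Rz^4$, then $Y$ is Lipschitz regular of dimension $4$ at $0$.
\end{cor}
\begin{proof}
Let $\Sigma$ be the link of $C=C_0(Y)$. The set $\Rz\times\Sigma$ is locally bi-Lipschitz homeomorphic to $C\setminus\{0\}$, so it is a Lipschitz $4$-manifold. By Proposition \ref{easy} it satisfies condition (3) of Theorem \ref{A} at each point. If $Z$ is a weak tangent of $\Sigma$ with period space $V$, then $\Rz\times Z$ is a weak tangent of $\Rz\times\Sigma$ and $(\Rz\times Z)/(\Rz\times V)=Z/V$. Thus $\Sigma$ satisfies (3) with $d=3$ and is a Lipschitz $3$-manifold.

It is compact and simply connected, hence homeomorphic to $\mathbb{S}^3$ \cite{MT}. By Theorem \ref{Sul}(2) the homeomorphism can be taken bi-Lipschitz. Its conical extension maps $C$ onto $\Rz^4$, and Proposition \ref{cone} ends the proof.
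\end{proof}

\section{Passing through the scales}

Put $e(4)=1$ and $e(k)=0$ for $k\neq4$, so that $k+e(k)$ is never four. The following is the key step.

\begin{prop}\label{neck}
Let $k\geq1$ and $e=e(k)$; if $k=4$, assume Theorem \ref{A} for $d=3$. Let $Y_\nu\ni0$ be closed subsets of $\Rz^n$, and let $\delta_\nu\to0$ be either all zero or all positive. Suppose that:
\begin{enumerate}
\item[(a)] whenever $s_\nu\to0^+$, every limit of a subsequence of $Y_\nu/s_\nu$ is definable and homeomorphic to $\Rz^k$;
\item[(b)] for some $L_0$ and all large $\nu$, every $y\in Y_\nu$ with $L_0\delta_\nu<\|y\|<1/L_0$ is $L_0$-good in dimension $k$;
\item[(c)] if $\delta_\nu>0$, every convergent subsequence of $\Rz^e\times(Y_\nu/\delta_\nu)$ is $(k+e)$-regular at each point of its limit.
\end{enumerate}
Then $(\Rz^e\times Y_\nu)$ is $(k+e)$-regular at $0$.
\end{prop}

Before proving it we introduce the shells mentioned in the Introduction.

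\begin{dfn}
An \textit{$L$-ring of size $s$} in a closed set $Y\ni0$ is a pair $(\alpha,\pi)$, where
\begin{itemize}
\item $\pi\colon Y\to[s,4s]$ is $L$-Lipschitz, $\pi(y)=s$ for $\|y\|<s/L$, and $\pi(y)=4s$ for $\|y\|>Ls$;
\item $\alpha$ is an $L$-bi-Lipschitz homeomorphism of $\{u\in\Rz^k\mid s<\|u\|<4s\}$ onto $\{s<\pi<4s\}$ such that $\pi(\alpha(u))=\|u\|$.
\end{itemize}
We write $K_s=\{u\in\Rz^k\mid2s\leq\|u\|\leq3s\}$.
\end{dfn}

Let $Y_\nu\to Z$ and let $(\alpha_\nu,\pi_\nu)$ be $L$-rings of a fixed size in $Y_\nu$. Extend the $\pi_\nu$ to $L$-Lipschitz functions on $\Rz^n$. A subsequence then converges to an $L$-ring $(\alpha,\pi)$ in $Z$, and $\alpha_\nu\circ\alpha^{-1}$ is a marking on the image of $\alpha$. Both the surjectivity of $\alpha$ and the covering property hold because the image of $\alpha_\nu$ is $\{s<\pi_\nu<4s\}$.

\begin{lem}\label{cap}
If $(\alpha,\pi)$ is a ring of size $s$ in a closed set $Z$ homeomorphic to $\Rz^k$, then there is a homeomorphism $\hat\alpha\colon B(0,4s)\to\{\pi<4s\}$ equal to $\alpha$ for $\|u\|\geq3s/2$.
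\end{lem}
\begin{proof}
The set $\{\pi=3s/2\}$ is a bicollared sphere. In its complement $\{\pi<3s/2\}$ is open and closed; it is also nonempty and bounded. So it is the bounded component, and $\{\pi\leq3s/2\}$ is a closed ball by Theorem \ref{Top}(1). Extend $\alpha$ over it by coning.
\end{proof}

\begin{proof}[Proof of Proposition \ref{neck}]
Call a pair $(\nu,s)$ \textit{$\varepsilon$-intermediate}, if $\nu\geq1/\varepsilon$, $s>0$ and $\delta_\nu/\varepsilon\leq s\leq\varepsilon$. Steps 1 and 2 are proved by contradiction, letting $\varepsilon\to0$ and the constant sought for tend to infinity. In both we thus obtain, along a subsequence, bad pairs $(\nu,s_\nu)$ with
\begin{equation}\label{int}
s_\nu\to0,\qquad\delta_\nu/s_\nu\to0,\qquad Y'_\nu:=Y_\nu/s_\nu\to Z.
\end{equation}
By (a), $Z$ is definable and homeomorphic to $\Rz^k$. By (b), $(Y'_\nu)$ is $k$-regular at each point of $Z\setminus\{0\}$ and all these points are $L_0$-good in $Z$. In particular $Z\setminus\{0\}$ is a Lipschitz $k$-manifold.

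\medskip
\textit{Step 1. There are $L\geq2$ and $\varepsilon>0$ such that $Y_\nu$ has an $L$-ring of size $s$ for every $\varepsilon$-intermediate pair $(\nu,s)$.}

In the situation \eqref{int}, $Z$ has an $L_1$-ring $(\alpha,\pi)$ of size $1$ for some $L_1$. Indeed, if $k\neq4$, take a homeomorphism $g\colon(\Rz^k,0)\to(Z,0)$ and apply Theorem \ref{Sul}(2) on $\Rz^k\setminus\{0\}$ with $\eta=\|g\|/2$. We get a homeomorphism $g^*\colon(\Rz^k,0)\to(Z,0)$, locally bi-Lipschitz off the origin. Let $\alpha$ be its restriction and $\pi$ the function $\|(g^*)^{-1}\|$ truncated to $[1,4]$. If $k=4$, a diagonal argument shows that $C_0(Z)$ is also one of the limits in (a). By Corollary \ref{four}, $Z$ has a chart at $0$, and a small shell in this chart gives the ring in the same way.

By Lemma \ref{glue} there is a marking $f_\nu$ of $(Y'_\nu)$ near the compact set $K=Z\cap\{1/(2L_1)\leq\|z\|\leq2L_1\}$. For large $\nu$ the set $f_\nu(K)$ contains $Y'_\nu\cap\{2/(3L_1)\leq\|y\|\leq3L_1/2\}$. Define $\pi_\nu$ as $\pi\circ f_\nu^{-1}$ on $f_\nu(K)$, as $1$ for $\|y\|<3/(4L_1)$, and as $4$ for $\|y\|>4L_1/3$. These definitions agree for large $\nu$, and the overlaps have a fixed width, so the $\pi_\nu$ are uniformly Lipschitz. Thus $(f_\nu\circ\alpha,\pi_\nu)$ are rings of size $1$ in $Y'_\nu$ with a common constant, a contradiction.

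\medskip
Put $\Lambda=4L^2$. For $L$-rings $(\alpha,\pi)$, $(\alpha',\pi')$ of sizes $s$, $\Lambda s$ in the same set we have
\begin{equation}\label{nest}
\{\pi<4s\}\subset\{\|y\|\leq Ls\}\subset\{\pi'=\Lambda s\}.
\end{equation}

\textit{Step 2. After decreasing $\varepsilon$, there is $L'$ with the following property. Let $(\nu,s)$ be $\varepsilon$-intermediate and let $(\alpha,\pi)$, $(\alpha',\pi')$ be any $L$-rings of sizes $s$, $\Lambda s$ in $Y_\nu$. Then, after possibly composing $\alpha$ with a fixed reflection of $\Rz^k$, there is an $L'$-bi-Lipschitz homeomorphism
$$
\Rz^e\times\{2s\leq\|u\|\leq3\Lambda s\}\longrightarrow\Rz^e\times\{\pi\geq2s,\ \pi'\leq3\Lambda s\}
$$
which equals $\id\times\alpha$ over $K_s$ and $\id\times\alpha'$ over $K_{\Lambda s}$, and which changes the $\Rz^e$-coordinate by at most $s$.}

In the situation \eqref{int} we may assume that the rescaled bad rings $(\alpha_\nu,\pi_\nu)$, $(\alpha'_\nu,\pi'_\nu)$ converge to rings $(\alpha,\pi)$, $(\alpha',\pi')$ of sizes $1$, $\Lambda$ in $Z$. By Lemma \ref{cap} and \eqref{nest}, $g=(\hat\alpha')^{-1}\circ\hat\alpha$ embeds $B(0,4)$ in $B(0,3\Lambda/2)$. Composing $\hat\alpha$ and all the $\alpha_\nu$ with the reflection if necessary, we make $g$ orientation preserving. Theorem \ref{Top}(2) gives a homeomorphism $G$ equal to $g$ on $\cB(0,7/2)$ and to the identity outside $B(0,3\Lambda/2)$. Then $h=\hat\alpha'\circ G$ restricts to a homeomorphism
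$$
M=\{3/2<\|u\|<4\Lambda\}\longrightarrow M'=\{\pi>3/2,\ \pi'<4\Lambda\}\subset Z\setminus\{0\},
$$
equal to $\alpha$ for $\|u\|\leq7/2$ and to $\alpha'$ for $\|u\|\geq3\Lambda/2$. It maps $D=\{2\leq\|u\|\leq3\Lambda\}$ onto $W=\{\pi\geq2,\ \pi'\leq3\Lambda\}$.

Let $T$ be a point if $e=0$, and the unit circle $\Rz/2\pi\mathbb{Z}\subset\Rz^2$ if $e=1$. The Lipschitz manifolds $T\times M$ and $T\times M'$ have dimension $k+e\neq4$. By Theorem \ref{Sul}(2) we can approximate $\id\times h$ within $1/4$ by a locally bi-Lipschitz homeomorphism $h^*$ which coincides with it outside $T\times\{3<\|u\|<2\Lambda\}$. It maps the compact set $T\times D$ onto $T\times W$, and is bi-Lipschitz there.

By Lemma \ref{glue} the sequence $T\times Y'_\nu\to T\times Z$ has a marking $f_\nu$ near $T\times W$ which equals $\id\times(\alpha_\nu\circ\alpha^{-1})$ near $T\times\alpha(K_1)$ and $\id\times(\alpha'_\nu\circ(\alpha')^{-1})$ near $T\times\alpha'(K_\Lambda)$. Put $W_\nu=\{\pi_\nu\geq2,\ \pi'_\nu\leq3\Lambda\}\subset Y'_\nu$. We claim that
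$$
f_\nu(T\times W)=T\times W_\nu\qquad\textrm{for large }\nu.
$$
The sets $W_\nu$ are uniformly bounded and accumulate only on $W$, so $T\times W_\nu$ lies in the image of $f_\nu$ by the covering property. Regard $\pi$, $\pi_\nu$ as functions on the products. Then $\pi_\nu\circ f_\nu=\pi$ where $\pi$ is close to $2$, and $\pi_\nu\circ f_\nu\to\pi$ uniformly. Hence $\pi_\nu\circ f_\nu-2$ and $\pi-2$ have the same sign everywhere. The same applies to $\pi'-3\Lambda$, and the claim follows.

Thus $f_\nu\circ h^*\colon T\times D\to T\times W_\nu$ are uniformly bi-Lipschitz homeomorphisms with the prescribed values over $K_1$ and $K_\Lambda$. For $e=0$ this is the desired contradiction. For $e=1$ these maps and their inverses have the form
$$
(\tau,u)\mapsto(\tau+\theta(\tau,u),y(\tau,u)),\qquad|\theta|<1,
$$
with $\theta$ real-valued and $\theta$, $y$ uniformly Lipschitz. Reading the same formul\ae\ for $\tau\in\Rz$ gives mutually inverse, uniformly Lipschitz maps between $\Rz\times D$ and $\Rz\times W_\nu$. This is again a contradiction.

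\medskip
\textit{Step 3. The pieces.} If $\delta_\nu=0$, put $s_i=\Lambda^i\varepsilon$ for integers $i\leq I:=0$. If $\delta_\nu>0$ and $\nu$ is large, put $s_i=\Lambda^i\delta_\nu/\varepsilon$ for $0\leq i\leq I$, where $I$ is the last index with $s_I\leq\varepsilon$. In both cases $\varepsilon/\Lambda<s_I\leq\varepsilon$. Choose $L$-rings $(\alpha_i,\pi_i)$ of sizes $s_i$ in $Y_\nu$. Going downwards from $I$ and reflecting the inner ring when needed, we get from Step 2 homeomorphisms
$$
H_i\colon\Rz^e\times\{2s_i\leq\|u\|\leq3s_{i+1}\}\to\Rz^e\times\{\pi_i\geq2s_i,\ \pi_{i+1}\leq3s_{i+1}\},\quad i<I.
$$
They are all $L'$-bi-Lipschitz and agree on the overlaps.

If $\delta_\nu>0$ we need one more piece. Pass to a subsequence along which $Y_\nu/s_0$ converges to some $Z$ and the rescaled rings $(\alpha_0,\pi_0)$ converge to $(\alpha,\pi)$. By (a), $Z$ is homeomorphic to $\Rz^k$. By (c), $T\times(Y_\nu/s_0)$ is regular at every point of $T\times Z$, which is therefore a Lipschitz manifold. So the last three paragraphs of Step 2 apply to $h=\hat\alpha$, $M=B(0,4)$, $D=\cB(0,3)$ and $W=\{\pi\leq3\}$, with $h^*=\id\times h$ for $\|u\|\geq2$. They give uniformly bi-Lipschitz homeomorphisms
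$$
\Rz^e\times\cB(0,3s_0)\to\Rz^e\times\{\pi_0\leq3s_0\},
$$
equal to $\id\times\alpha_0$ over $K_{s_0}$ and changing the $\Rz^e$-coordinate by at most $s_0$. If $\delta_\nu=0$, we take as the innermost piece the identity of $\Rz^e\times\{0\}$.

\medskip
\textit{Step 4. The chart.} The pieces form a surjection
$$
H\colon\Rz^e\times\cB(0,3s_I)\to\Rz^e\times\{\pi_I\leq3s_I\}.
$$
We check that it is bi-Lipschitz with a constant independent of $\nu$. Let $x=(\tau,u)$, $x'=(\tau',u')$ with $\|u\|\leq\|u'\|$, and let $y,y'$ be the $Y_\nu$-components of $H(x),H(x')$. If $x,x'$ lie in one piece, there is nothing to prove. Otherwise there is an index $i$ with
$$
\|u\|<2s_i,\qquad3s_i<\|u'\|\leq3s_{i+1}.
$$
By the construction and \eqref{nest}, $\pi_i(y)<2s_i$ and $\pi_i(y')>3s_i$. Hence
$$
s_i\leq\|u-u'\|\leq6\Lambda s_i,\qquad s_i/L\leq\|y-y'\|\leq2L\Lambda s_i.
$$
Moreover $H$ changes $\tau$ and $\tau'$ by at most $s_i$. So both $\|x-x'\|$ and $\|H(x)-H(x')\|$ are comparable with $|\tau-\tau'|+s_i$, with constants depending only on $L$.

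The image of $H$ contains $\Rz^e\times(Y_\nu\cap B(0,s_I/L))$, and the point $H^{-1}(0)$ has $\|u\|<2s_I$. Since $s_I>\varepsilon/\Lambda$, we obtain charts at $0$ with a common constant, along a subsequence. The hypotheses pass to subsequences, so the whole sequence is regular.
\end{proof}

\section{Lipschitz regular points and conical points}

We now combine Lemma \ref{prod} with Proposition \ref{neck}. Suppose that condition (3) of Theorem \ref{A} or of Theorem \ref{B} holds. A limit of tangent spaces at smooth points of dimension $\dim_aE$ tending to $a$ is a weak tangent. Hence $\dim_aE=d$, and we may assume that $E$ is compact of dimension $d$. We stratify it as in Theorem \ref{strat}. If $d\geq4$, we take Theorem \ref{A} in dimension three as known. This is legitimate, since for $d\leq3$ the value $k=4$ does not occur below.

\begin{prop}\label{ind}
Let $(p_\nu,t_\nu)$ be admissible with direction $V$, let $N$ be a complement of $V$, and put $j=\dim V$, $k=d-j$, $Y_\nu=E_\nu\cap N$. In the case of Theorem \ref{B} assume that $j\geq1$. Then $(\Rz^{e(k)}\times Y_\nu)$ is $(k+e(k))$-regular at $0$.
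\end{prop}
\begin{proof}
We use descending induction on $j$ and, for fixed $j$, ascending induction on
$$
\mu=\lim_{r\to0^+}\limsup_{\nu\to\infty}\#\big(X^j_\nu\cap N\cap B(0,r)\big).
$$
By Lemma \ref{prod}(3), $1\leq\mu<\infty$. We are free to pass to subsequences, which does not increase $\mu$. So we may assume that for some $r>0$ the sets $P_\nu=X^j_\nu\cap N\cap B(0,r)$ have at most $\mu$ points, and that the numbers $\delta_\nu=\max\{\|p\|\mid p\in P_\nu\}$ tend to zero and are all zero or all positive. Note that $0\in P_\nu$.

Suppose that $s_\nu\to0^+$ and $Y_\nu/s_\nu\to Z$ along a subsequence. By Lemma \ref{prod}(1), $V\oplus Z$ is a weak tangent of $E$ at $a$. So $Z$ is definable and homeomorphic to $\Rz^k$, which is hypothesis (a) of Proposition \ref{neck}. If $k=0$, this forces $\delta_\nu=0$, as a limit of $Y_\nu/\delta_\nu$ would contain two points. Then $Y_\nu\cap B(0,r)=\{0\}$ and we are done. Assume that $k\geq1$.

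Let $z\in Z$. Along a further subsequence all the limits $Z^i=\lim(X^i_\nu\cap N)/s_\nu$ exist. Let $j'$ be the least index with $z\in Z^{j'}$. Since $Z^{j-1}=\varnothing$, we have $j'\geq j$. Choose $q_\nu\in X^{j'}_\nu\cap N$ with $q_\nu/s_\nu\to z$. By Lemma \ref{prod}(1), $z\notin\lim X^{j'-1}_\nu/s_\nu$, so that $s_\nu/d(q_\nu,X^{j'-1}_\nu)$ is bounded for large $\nu$. Hence a subsequence of $(p_\nu+t_\nu q_\nu,\,t_\nu s_\nu)$ is admissible, with a direction $V'$ of dimension $j'$, and $V\subset V'$ by Lemma \ref{prod}(4). The corresponding dilatations of $E$ are $E'_\nu=(E_\nu-q_\nu)/s_\nu$, and
$$
E'_\nu\cap N=Y_\nu/s_\nu-q_\nu/s_\nu.
$$

\textit{Case $j'>j$.} Let $N'\subset N$ be a complement of $V'$. By Lemma \ref{prod}(2), near the origin $E'_\nu\cap N$ is uniformly bi-Lipschitz equivalent to $\Rz^{j'-j}\times(E'_\nu\cap N')$. As $j'-j\geq1\geq e(d-j')$, the induction hypothesis shows that $(Y_\nu/s_\nu)$ is $k$-regular at $z$, with no extra factor.

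\textit{Case $j'=j$ and $s_\nu=\delta_\nu>0$.} Here $V'=V$. The set $P_\nu/s_\nu$ contains two points at distance $1$, so the number $\mu$ of the new sequence is smaller. By induction $(\Rz^{e(k)}\times(Y_\nu/s_\nu))$ is regular at $(0,z)$, hence at every point of $\Rz^{e(k)}\times\{z\}$.

The two cases apply to any subsequence, so together they give hypothesis (c). If (b) failed, then along a subsequence there would be points $y_\nu\in Y_\nu\setminus\{0\}$ that are not $L_\nu$-good, where $L_\nu\to\infty$, such that $s_\nu=\|y_\nu\|\to0$, $\delta_\nu/s_\nu\to0$ and $y_\nu/s_\nu\to z$. Then $Z^j=\{0\}$ and $\|z\|=1$, so that $j'>j$, and the first case gives a contradiction. Proposition \ref{neck} ends the proof.
\end{proof}

\begin{lem}\label{around}
If $(p_\nu,t_\nu)$ is admissible with direction $V\neq\{0\}$, then $(E_\nu)$ is $d$-regular at $0$. Moreover, $E-a$ is $d$-regular around the origin.
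\end{lem}
\begin{proof}
The first assertion follows from Proposition \ref{ind} and Lemma \ref{prod}(2) with $M=\Rz^n$, since $\dim V\geq e(k)$.

If the second one fails, take $E\setminus\{a\}\ni x_\nu\to a$ such that $x_\nu-a$ is not $\nu$-good, and put $t_\nu=\|x_\nu-a\|$. Along a subsequence each $d(x_\nu,X^i)/t_\nu$ has a limit in $[0,\infty]$. Let $j$ be the least index for which it is zero. Then $j\geq1$, as $X^0$ is finite. If $p_\nu\in X^j$ is nearest to $x_\nu$, a subsequence of $(p_\nu,t_\nu)$ is admissible. By the first assertion the sets $E_\nu$ have charts with a common constant at the points $(x_\nu-p_\nu)/t_\nu\to0$. This contradicts the choice of $x_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
By Proposition \ref{easy} only $(3)\Rightarrow(1)$ remains. The constant sequence $(a,1)$ is admissible and its direction $V$ is the tangent space to the stratum through $a$. If $V\neq\{0\}$, apply the first assertion of Lemma \ref{around}. If $V=\{0\}$ and $d\neq4$, apply Proposition \ref{ind}. In particular the theorem holds for $d=3$. If $V=\{0\}$ and $d=4$, then $E-a$ is $4$-regular around the origin and $C_a(E)$ is homeomorphic to $\Rz^4$, so Corollary \ref{four} applies.
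\end{proof}

\begin{cor}\label{cancel}
A closed definable set $E$ is Lipschitz regular at $a$ iff $\Rz^l\times E$ is Lipschitz regular at $(0,a)$.
\end{cor}
\begin{proof}
One implication is obvious. For the other, condition (3) of Theorem \ref{A} passes from $\Rz^l\times E$ to $E$, because $(\Rz^l\times Z)/(\Rz^l\times V)=Z/V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{B}]
Assume (3). By Lemma \ref{around} and Proposition \ref{cone}, $(E,a)$ is bi-Lipschitz equivalent to $(C_a(E),0)$, and the product of $\Rz$ with the link of $C_a(E)$ is a Lipschitz $d$-manifold. Corollary \ref{cancel} gives (2), which contains (1).

Assume (1). A cone over a compact Lipschitz manifold is regular around the origin. It is also LLC: a ball lies either in a chart of comparable size or in a comparable ball centred at the vertex. Both properties pass to $E-a$, and $E\setminus\{a\}$ is a $d$-manifold near $a$. Let $Z$ be a weak tangent with a nonzero period space. By Lemma \ref{dich}, $Z=\lim(E-x_\nu)/t_\nu$ with $\|x_\nu-a\|/t_\nu\to\infty$. The charts at the good points $x_\nu-a$, rescaled accordingly, have a subsequence converging to a bi-Lipschitz map of $\Rz^d$ onto $Z$. So (S) follows from Corollary \ref{bilip}, and (4) holds. Finally, $(4)\Rightarrow(3)$ is in Proposition \ref{easy}.
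\end{proof}

\begin{cor}
For a closed definable set $E$ and $1\leq d\leq4$ the following are equivalent:
\begin{enumerate}
\item $E$ is a Lipschitz $d$-manifold;
\item $E$ is locally quasisymmetrically homeomorphic to open subsets of $\Rz^d$;
\item $E$ is a topological $d$-manifold which is LLC at each point;
\item $E$ is a topological $d$-manifold and near each of its points there is a continuous retraction onto $E$ satisfying \eqref{L}.
\end{enumerate}
In particular, an LLC definable set homeomorphic to $\mathbb{S}^3$ is bi-Lipschitz homeomorphic to $\mathbb{S}^3$.
\end{cor}
\begin{proof}
Bi-Lipschitz maps are quasisymmetric, and quasisymmetric maps preserve the LLC property. Thus $(1)\Rightarrow(2)\Rightarrow(3)$. Next, $(3)\Rightarrow(1)$ by Theorem \ref{A}, and $(3)\Leftrightarrow(4)$ by Proposition \ref{retr}. The last assertion follows from Theorem \ref{Sul}(2).
\end{proof}

\begin{rem}
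In the proofs, polynomial boundedness was used only through Theorem \ref{strat}. We do not know whether Theorems \ref{A} and \ref{B} hold in every o-minimal structure, nor whether the bi-Lipschitz homeomorphisms can be chosen definable.
\end{rem}

\begin{thebibliography}{BFLS}

\bibitem[Al]{Al} M. Alattar, \textit{Deformations of Lipschitz homeomorphisms}, arXiv:2409.06170.

\bibitem[B]{B} L. Birbrair, \textit{Local bi-Lipschitz classification of 2-dimensional semialgebraic sets}, Houston J. Math. 25 (1999), 453--472.

\bibitem[BFLS]{BFLS} L. Birbrair, A. Fernandes, L\^e D. T., J. E. Sampaio, \textit{Lipschitz regular complex algebraic sets are smooth}, Proc. Amer. Math. Soc. 144 (2016), 983--987.

\bibitem[BNP]{BNP} L. Birbrair, W. D. Neumann, A. Pichon, \textit{The thick-thin decomposition and the bilipschitz classification of normal surface singularities}, Acta Math. 212 (2014), 199--256.

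\bibitem[Br]{Br} M. Brown, \textit{A proof of the generalized Schoenflies theorem}, Bull. Amer. Math. Soc. 66 (1960), 74--76.

\bibitem[BG]{BG} M. Brown, H. Gluck, \textit{Stable structures on manifolds I--III}, Ann. of Math. 79 (1964), 1--58.

\bibitem[Ca]{Ca} J. W. Cannon, \textit{Shrinking cell-like decompositions of manifolds. Codimension three}, Ann. of Math. 110 (1979), 83--112.

\bibitem[Da]{Da} G. C. David, \textit{Bi-Lipschitz pieces between manifolds}, arXiv:1312.3911.

\bibitem[DP]{DP} M. P. Denkowski, P. Pe\l szy\'nska, \textit{On definable multifunctions and \L ojasiewicz inequalities}, arXiv:1610.09401.

\bibitem[vdDM]{vdDM} L. van den Dries, C. Miller, \textit{Geometric categories and o-minimal structures}, Duke Math. J. 84 (1996), 497--540.

\bibitem[Ed]{Ed} R. D. Edwards, \textit{The topology of manifolds and cell-like maps}, Proc. ICM (Helsinki, 1978), 111--127.

\bibitem[FS]{FS} A. Fernandes, J. E. Sampaio, \textit{On characterization of smoothness of complex analytic sets}, arXiv:2110.08199.

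\bibitem[Fr]{Fr} M. H. Freedman, \textit{The topology of four-dimensional manifolds}, J. Differential Geom. 17 (1982), 357--453.

\bibitem[Gu]{Gu} C. R. Guilbault, \textit{Ends, shapes, and boundaries in manifold topology and geometric group theory}, in: Topology and Geometric Group Theory, Springer, 2016, 45--125.

\bibitem[HY]{HY} I. Halupczok, Y. Yin, \textit{Lipschitz stratifications in power-bounded o-minimal fields}, J. Eur. Math. Soc. 20 (2018), 2717--2767.

\bibitem[HK]{HK} J. Heinonen, S. Keith, \textit{Flat forms, bi-Lipschitz parametrizations, and smoothability of manifolds}, Publ. Math. IH\'ES 113 (2011), 1--37.

\bibitem[Ka]{Ka} V. Kapovitch, \textit{Perelman's stability theorem}, Surveys in Differential Geometry XI, Int. Press, 2007, 103--136.

\bibitem[Ki]{Ki} R. C. Kirby, \textit{Stable homeomorphisms and the annulus conjecture}, Ann. of Math. 89 (1969), 575--582.

\bibitem[KLN]{KLN} K. Kurdyka, O. Le Gal, N. Nguyen, \textit{Tangent cones and $C^1$ regularity of definable sets}, J. Math. Anal. Appl. 457 (2018), 978--990.

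\bibitem[Laa]{Laa} T. J. Laakso, \textit{Plane with $A_\infty$-weighted metric not bilipschitz embeddable to $\Rz^n$}, Bull. London Math. Soc. 34 (2002), 667--676.

\bibitem[La]{La} C. Lange, \textit{When is the underlying space of an orbifold a manifold?}, arXiv:1307.4875.

\bibitem[LS]{LS} J.-M. Lion, P. Speissegger, \textit{A geometric proof of the definability of Hausdorff limits}, Selecta Math. 10 (2004), 377--390.

\bibitem[MT]{MT} J. Morgan, G. Tian, \textit{Ricci Flow and the Poincar\'e Conjecture}, Clay Math. Monographs 3, Amer. Math. Soc., 2007.

\bibitem[Mo]{Mo} T. Mostowski, \textit{Lipschitz equisingularity}, Dissertationes Math. 243 (1985).

\bibitem[NV]{NV} N. Nguyen, G. Valette, \textit{Lipschitz stratifications in o-minimal structures}, Ann. Sci. \'Ec. Norm. Sup\'er. 49 (2016), 399--421.

\bibitem[P1]{P1} A. Parusi\'nski, \textit{Lipschitz properties of semi-analytic sets}, Ann. Inst. Fourier 38 (1988), no. 4, 189--213.

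\bibitem[P2]{P2} A. Parusi\'nski, \textit{Lipschitz stratification of subanalytic sets}, Ann. Sci. \'Ec. Norm. Sup\'er. 27 (1994), 661--696.

\bibitem[Q]{Q} F. Quinn, \textit{Ends of maps III: dimensions 4 and 5}, J. Differential Geom. 17 (1982), 503--521.

\bibitem[RS]{RS} A. G. Rocha, J. E. Sampaio, \textit{On smoothness, tangent cones, and the metric geometry of definable sets}, arXiv:2507.14950.

\bibitem[Sa]{Sa} J. E. Sampaio, \textit{Bi-Lipschitz homeomorphic subanalytic sets have bi-Lipschitz homeomorphic tangent cones}, Selecta Math. 22 (2016), 553--559.

\bibitem[Se]{Se} S. Semmes, \textit{Good metric spaces without good parameterizations}, Rev. Mat. Iberoamericana 12 (1996), 187--275.

\bibitem[SS]{SS} L. Siebenmann, D. Sullivan, \textit{On complexes that are Lipschitz manifolds}, in: Geometric Topology, Academic Press, 1979, 503--525.

\bibitem[Su]{Su} D. Sullivan, \textit{Hyperbolic geometry and homeomorphisms}, in: Geometric Topology, Academic Press, 1979, 543--555.

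\bibitem[To]{To} T. Toro, \textit{Geometric conditions and existence of bi-Lipschitz parameterizations}, Duke Math. J. 77 (1995), 193--227.

\bibitem[TV]{TV} P. Tukia, J. V\"ais\"al\"a, \textit{Lipschitz and quasiconformal approximation and extension}, Ann. Acad. Sci. Fenn. Ser. A I Math. 6 (1981), 303--342.

\end{thebibliography}

\end{document}
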